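# Tight Regret Bounds for Online Kernel Selection in General Continuous Kernel Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liao, Xu, and Wen (2021) obtained $O(\sqrt T)$ regret for online kernel selection over an interval of Gaussian bandwidths, under conditions on the data, the iterates and the best hypothesis. We remove these conditions and determine the worst-case regret for general kernel families. Suppose that the kernels are $L$-Lipschitz in $p$ parameters, the competing hypotheses have norm at most $R$, and the loss is convex and 1-Lipschitz. We give a deterministic algorithm with regret
$$O\Big(R\sqrt{T\,(\log^*T+p\ln 2L)}\Big)$$
on every sequence, where $\log^*$ is the iterated logarithm. We prove a matching lower bound, up to the trivial cap $RT$. The iterated logarithm is necessary even for a fixed family that is analytic in one parameter. For Gaussian and other radial kernels in fixed dimension, the algorithm has regret $O(\sqrt T)$ with no condition on the data. We also obtain tight rates for kernel spaces of metric entropy $\delta^{-\alpha}$, for every $\alpha\ne1$.

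## Introduction

An online kernel method must choose its kernel while it predicts. The candidates usually form a continuum, indexed by a bandwidth, a smoothness order, a period, or the weights of a feature map. Different parameter values give different reproducing kernel Hilbert spaces (RKHSs), which need not be nested or have comparable norms. With one known kernel, the worst-case regret after $T$ rounds is of order $\sqrt T$. This paper determines how much larger it must be when the kernel is unknown.

The case of $N$ candidate kernels is well understood. Running one learner per kernel and aggregating them as experts gives regret of order $\sqrt{T\ln N}$ against hypotheses of bounded norm. This approach and its refinements appear in Jin, Hoi, and Yang (2010), Sahoo, Hoi, and Li (2014) and Foster et al. (2017). Li and Liao (2022, 2024) studied the effect of a memory budget. These results extend to a Lipschitz family with $p$ parameters by discretization, at a regret of order $\sqrt{pT\ln T}$. Sequential entropy integrals (Rakhlin, Sridharan, and Tewari 2015) do not remove the logarithm, since they already lose one on a single infinite-dimensional ball.

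For continuous kernel spaces, Zhang and Liao (2020) proved a sublinear expected regret bound under a condition on buffer maintenance. The closest work is Zhang et al. (2021), whose Theorems 2 and 3 give $O(\sqrt T)$ regret for Gaussian kernels and the hinge loss. Their analysis embeds all candidates in one Gaussian RKHS and assumes that certain inputs are well separated relative to the bandwidth. It further needs either hypothesis values of order $1/\sqrt T$ or approximation conditions involving the best bandwidth in hindsight. General kernel families have mainly been studied for i.i.d. data (Srebro and Ben-David 2006; Ying and Campbell 2010). There, a finite entropy integral of the family suffices for the single-kernel rate.

In this paper, we first split a hypothesis into differences of ridge regression residuals along a tree of kernels, and show that all levels of the tree share one trace budget. We then turn this decomposition into an algorithm with a regret bound for every totally bounded kernel space. For Lipschitz families, the bound replaces $p\ln T$ by $p+\log^*T$. For Gaussian kernels, it gives the rate of Zhang et al. (2021) without their conditions. Finally, we prove matching lower bounds. They show that no amount of smoothness in the parameter guarantees $O(\sqrt T)$ regret, in contrast to the i.i.d. case.

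Several of our tools are borrowed. Chaining in online prediction is due to Cesa-Bianchi and Lugosi (1999) and was developed by Gaillard and Gerchinovitz (2015). The orthogonality of prediction residuals is the classical innovations method (Kailath 1968). Our potential is the Gaussian mixture used in self-normalized concentration (de la Peña, Lai, and Shao 2009; Abbasi-Yadkori, Pál, and Szepesvári 2011; Chowdhury and Gopalan 2017). Deriving predictions from a potential follows Rakhlin, Shamir, and Sridharan (2012). To our knowledge, the trace inequality across changing kernels, the lower bound construction and the resulting tight rates are new.

## Notations and Preliminaries

Let $[T]=\{1,\dots,T\}$. Define $\mathrm{tw}(0)=1$ and $\mathrm{tw}(k)=2^{\mathrm{tw}(k-1)}$, and let $\log^*z$ be the least $k\ge1$ with $\mathrm{tw}(k)\ge z$. The leading $t\times t$ block of a matrix $\boldsymbol A$ is $\boldsymbol A^{(t)}$. The symbol $\preceq$ denotes the positive semidefinite order, on both matrices and kernels.

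Let $\mathcal X$ be any set. A *kernel space* $\mathcal K$ is a nonempty set of positive semidefinite kernels on $\mathcal X$ with $\kappa(x,x)\le1$. We use the distance
$$\|\kappa-\kappa'\|_\infty=\sup_{x,x'}|\kappa(x,x')-\kappa'(x,x')|.$$
Let $N(\delta)$ be the least size of a $\delta$-net of $\mathcal K$ contained in $\mathcal K$. For $L\geq1$, we call $\mathcal K=\{\kappa_\sigma:\sigma\in[0,1]^p\}$ *$(p,L)$-Lipschitz* if
$$\|\kappa_\sigma-\kappa_{\sigma'}\|_\infty\le L\|\sigma-\sigma'\|_\infty .$$

The RKHS of $\kappa$ is $\mathcal H_\kappa$, with norm $\|\cdot\|_\kappa$. We use the standard characterization (Paulsen and Raghupathi 2016)
$$f\in\mathcal H_\kappa\ \text{ and }\ \|f\|_\kappa\le R\quad\Longleftrightarrow\quad f\otimes f\preceq R^2\kappa. \tag{1}$$
In particular, if $\kappa\preceq c\kappa'$, then $\|f\|_{\kappa'}\le\sqrt c\,\|f\|_\kappa$.

At round $t$ the learner receives $x_t$, predicts $\hat y_t\in\mathbb R$, and receives $y_t$. The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz, as are the hinge, logistic and absolute losses. The learner knows $T$ and $R$. The competing class and the regret are
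$$\mathcal F_R=\bigcup_{\kappa\in\mathcal K}\{f\in\mathcal H_\kappa:\|f\|_\kappa\le R\},\qquad
\mathrm{Reg}_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F_R}\sum_{t=1}^T\ell(f(x_t),y_t).$$
Each hypothesis is thus measured in the norm of its own kernel.

## Online Kernel Selection by Residual Chaining

In this section we arrange the candidate kernels in a tree, attach a surrogate kernel matrix to each edge, and state the algorithm.

### Kernel Tree and Residual Matrices

Call scales $1=\delta_0>\delta_1>\dots>\delta_J>0$ *admissible* if $J\ge1$, $\delta_j\le\delta_{j-1}/2$ for $j\in[J]$, and $\delta_{J-1}\ge1/T$. Assume that $N_j=N(\delta_j)$ is finite for $j\in[J]$.

The root of the tree is at level $0$ and carries the zero kernel. Level $j\ge1$ is a set $\mathcal V_j$ of $N_j$ nodes whose kernels $\kappa_v\in\mathcal K$ form a $\delta_j$-net. Each $v\in\mathcal V_j$ is given a parent $u$ at level $j-1$ with $\|\kappa_u-\kappa_v\|_\infty\le\delta_{j-1}$. A *path* is a sequence $v_0,\dots,v_J$ in which $v_{j-1}$ is the parent of $v_j$.

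For a node $v$ at level $j$, let $\boldsymbol K_v$ be its kernel matrix on $x_1,\dots,x_T$, and put
$$\boldsymbol A_v=\boldsymbol K_v+\lambda_j\boldsymbol I,\qquad\lambda_j=4T\delta_j.$$
The *residual matrix* $\boldsymbol M_v$ is the lower triangular matrix whose row $t$ is
$$(-\boldsymbol a_{v,t}^\top,\,1,\,0,\dots,0),\qquad
\boldsymbol a_{v,t}=\big(\boldsymbol A_v^{(t-1)}\big)^{-1}[\kappa_v(x_s,x_t)]_{s<t}.$$
Thus $(\boldsymbol M_v\boldsymbol z)_t$ is the error on $z_t$ of kernel ridge regression trained on $z_1,\dots,z_{t-1}$. At the root, $\boldsymbol M_v=\boldsymbol I$.

For a node $v$ with parent $u$, define the *surrogate kernel matrix*
$$\boldsymbol G_v=(\boldsymbol M_u-\boldsymbol M_v)\,\boldsymbol A_v\,(\boldsymbol M_u-\boldsymbol M_v)^\top .$$
By triangularity, $\boldsymbol G_v^{(t)}$ depends only on $x_1,\dots,x_t$. It is therefore available when the learner predicts at round $t$.

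### The Algorithm

For $j\in[J]$, set
$$b_j=20T\delta_{j-1},\qquad\eta_j=\tfrac14\,(b_j\ln N_j+2T/J)^{-1/2}.$$
For $\boldsymbol g\in\mathbb R^t$, define the potential of level $j$ by
$$W_{j,t}(\boldsymbol g)=\frac1{N_j}\sum_{v\in\mathcal V_j}
\frac{\exp\Big(\frac12\boldsymbol g^\top\boldsymbol G_v^{(t)}\big(b_j\boldsymbol I+\boldsymbol G_v^{(t)}\big)^{-1}\boldsymbol g\Big)}{\sqrt{\det\big(\boldsymbol I+\boldsymbol G_v^{(t)}/b_j\big)}},\qquad W_{j,0}=1.$$

**Algorithm 1: Online Kernel Selection by Residual Chaining (OKS-RC)**

*Require:* the kernel tree, the horizon $T$, the radius $R$.

For $t=1,\dots,T$:

1. Receive $x_t$ and compute $\boldsymbol G_v^{(t)}$ at every non-root node.
2. For each $j\in[J]$, compute $\displaystyle\zeta_{j,t}=\frac12\ln\frac{W_{j,t}(g_1,\dots,g_{t-1},-1)}{W_{j,t}(g_1,\dots,g_{t-1},+1)}$.
3. Predict $\hat y_t=4R\sum_{j=1}^Jb_j\eta_j\zeta_{j,t}$.
4. Receive $y_t$ and let $g_t\in[-1,1]$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$.

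## Regret Analyses

In this section we state the properties of the surrogate matrices, the upper bounds and the lower bounds, and compare them with earlier guarantees. All proofs are in the supplementary material at the end of the paper.

### Surrogate Kernel Matrices

**Theorem 1.** *For admissible scales and every input sequence, the following hold.*

*(a) For $v\in\mathcal V_j$, we have $\boldsymbol 0\preceq\boldsymbol G_v\preceq b_j\boldsymbol I$.*

*(b) Every path satisfies $\sum_{j=1}^J\operatorname{tr}\boldsymbol G_{v_j}\le4T$.*

*(c) For each $\kappa\in\mathcal K$ there is a path such that, for all $f\in\mathcal H_\kappa$ and $\boldsymbol g\in[-1,1]^T$,*
$$\Big|\sum_{t=1}^Tg_tf(x_t)\Big|\le\|f\|_\kappa\Big(\sum_{j=1}^J\sqrt{\boldsymbol g^\top\boldsymbol G_{v_j}\boldsymbol g}+\sqrt T+2T\sqrt{\delta_J}\Big).$$

**Remark 1.** Part (a) makes it cheap to choose among the many kernels of a fine level. Part (b) says that the traces add up to $O(T)$ however many levels there are. Bounding each trace separately would put $J$ in place of $\sqrt J$ below, which is not tight.

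### Upper Bounds on the Regret

**Theorem 2.** *For every kernel space, all admissible scales with finite nets, and every sequence of examples, OKS-RC satisfies*
$$\mathrm{Reg}_T\le R\sqrt T\,\Big(4\sqrt J+9\sum_{j=1}^J\sqrt{\delta_{j-1}\ln N(\delta_j)}+2\sqrt{T\delta_J}\Big).$$

When $\ln N(\delta)$ is of order $\ln(1/\delta)$, each scale can be exponentially smaller than the previous one. About $\log^*T$ levels then reach the scale $1/T$.

**Theorem 3.** *With suitable scales, OKS-RC has the following guarantees on every sequence.*

*(a) If $\mathcal K$ is $(p,L)$-Lipschitz, then*
$$\mathrm{Reg}_T\le R\sqrt T\,\Big(6\sqrt{\log^*T}+45\sqrt{p\ln 2L}\Big).$$

*(b) Let $\mathcal X\subseteq\mathbb R^d$, let $\nu$ be a probability measure on $(0,\infty)$, and let $\mathcal K$ consist of*
$$\kappa_\sigma(x,x')=\int\exp\Big(-\frac{s\|x-x'\|^2}{2\sigma^2}\Big)\,d\nu(s),\qquad\sigma\in[\sigma_{\min},\sigma_{\max}].$$
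*Put $\rho=\sigma_{\max}/\sigma_{\min}$. Run on a finite subset of $\mathcal K$ with radius $\sqrt eR$, the algorithm satisfies, against all of $\mathcal F_R$,*
$$\mathrm{Reg}_T\le R\sqrt{eT}\,\Big(6\sqrt{\log^*\min\{d,T\}}+45\sqrt{\ln(2+\ln\rho)}\Big).$$

*(c) If $\ln N(\delta)\le\delta^{-\alpha}$ for all $\delta\in(0,1]$ and $T\ge16$, then*
$$\mathrm{Reg}_T=\begin{cases}O_\alpha\big(R\sqrt{T\ln\ln T}\big),&0<\alpha<1,\\[2pt] O_\alpha\big(R\,T^{1-1/(2\alpha)}\big),&\alpha>1.\end{cases}$$

**Remark 2.** Part (b) covers Gaussian, Laplace, Matérn and rational quadratic kernels. For fixed $d$ and $\rho$ it is an $O(\sqrt T)$ bound, and $\mathcal X$ need not be bounded.

OKS-RC combines many kernels in one prediction and does not control the norm of its predictor. A standard relaxation argument, which is not computationally efficient, supplies this control.

**Proposition 1.** *Twice each bound of Theorems 2 and 3 is achieved by a deterministic learner that predicts $f_t(x_t)$, where $f_t$ is chosen before $x_t$ is revealed and lies in the pointwise closed convex hull of $\mathcal F_R$. In the setting of Theorem 3(b), $f_t\in\mathcal H_{\kappa_{\sigma_{\min}}}$.*

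For Gaussian kernels, these hypotheses lie in the hypothesis space used by Zhang et al. (2021).

### Lower Bounds on the Regret

We use the hinge loss with margin $\gamma>0$,
$$\ell(a,y)=\max\{0,\gamma-ya\},\qquad y\in\{-1,1\}.$$
The usual hinge loss has $\gamma=1$. A kernel space *forces regret $B$* if every learner, possibly randomized, has expected regret at least $B$ on some fixed sequence. There is no restriction on the learner's predictions, memory or running time.

**Theorem 4.** *Let $R\le\gamma$.*

*(a) There is a single kernel space $\{\kappa_\sigma:\sigma\in[0,1]\}$ with*
$$|\partial_\sigma^r\kappa_\sigma(x,x')|\le r!\qquad\text{for all }r\ge1,\ \sigma,\ x,\ x',$$
*that forces regret $\frac1{10}R\sqrt{T\log^*T}$ for every $T$. If instead $R>\gamma$, the same bound holds for all sufficiently large $T$.*

*(b) There is a universal $c>0$ such that, for all $p$, $L$ and $T$, some $(p,L)$-Lipschitz space forces regret*
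$$cR\sqrt{T\min\{T,\ \log^*T+p\ln2L\}}.$$

*(c) For each positive $\alpha\neq1$ and each $T\ge16$, some space with $\ln N(\delta)\le\delta^{-\alpha}$ forces the regret in Theorem 3(c), up to a factor depending only on $\alpha$.*

**Remark 3.** Always predicting zero has regret at most $RT$. Hence the minimax regret, in the worst case over $(p,L)$-Lipschitz spaces and convex 1-Lipschitz losses, is
$$\Theta\Big(R\sqrt{T\min\{T,\ \log^*T+p\ln2L\}}\Big),$$
with universal constants, for all $R$, $T$, $p$ and $L$.

**Remark 4.** If $\int_0^1\ln N(\delta)\,d\delta<\infty$, the entropy bound of Ying and Campbell (2010) gives $\mathcal F_R$ an unnormalized Rademacher complexity of $O(R\sqrt T)$. The factors $\sqrt{\log^*T}$ and $\sqrt{\ln\ln T}$ therefore separate online from i.i.d. kernel selection. In our hard sequences, later inputs encode earlier labels.

### Comparisons with Known Guarantees

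| Approach | Kernel space | Conditions on data or iterates | Regret for $R=1$ |
|---|---|---|---|
| Zhang et al. (2021) | Gaussian, fixed $d$ and $\rho$ | yes | $O(\sqrt T)$ |
| Theorem 3(b) | radial, including Gaussian | none | $O\big(\sqrt{T(\log^*d+\ln(2+\ln\rho))}\big)$ |
| One net with expert aggregation | $(p,L)$-Lipschitz | none | $O\big(\sqrt{pT\ln(2LT)}\big)$ |
| Theorems 3(a), 4(b) | $(p,L)$-Lipschitz | none | $\Theta\big(\sqrt{T(\log^*T+p\ln2L)}\big)$ |
| Theorems 3(c), 4(c) | entropy $\delta^{-\alpha}$, $\alpha<1$ | none | $\Theta(\sqrt{T\ln\ln T})$ |
| Theorems 3(c), 4(c) | entropy $\delta^{-\alpha}$, $\alpha>1$ | none | $\Theta(T^{1-1/(2\alpha)})$ |

*Table 1: Regret guarantees, each capped at $T$. The symbol $\Theta$ refers to the worst kernel space of the given type.*

The first two rows also differ in how they measure the competitor. Zhang et al. (2021) use the norm of one surrogate RKHS, which can exceed the competitor's own norm by a factor of order $\rho^{d/2}$.

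Our improvement is in regret and generality, and it comes with a higher running time. With incremental Cholesky factorizations, OKS-RC uses $O(t^2)$ arithmetic operations and $O(t)$ kernel evaluations per node at round $t$. The tree has $O((2LT)^p)$ nodes in Theorem 3(a) and $O((1+d\ln\rho)\log^*d)$ nodes in Theorem 3(b). This is polynomial for fixed $p$, whereas Zhang et al. (2021) report polylogarithmic cost per round. For general kernels a polylogarithmic buffer cannot give our rates, since storing $B$ examples can force regret $\Omega(T/\sqrt B)$ (Li and Liao 2022).

## Conclusion

We determined the worst-case regret of online kernel selection for Lipschitz kernel families, and for polynomial entropy with exponent $\alpha\ne1$. With finitely many parameters, the price of an unknown kernel grows with the horizon as $\sqrt{\log^*T}$, even for analytic families. For Gaussian kernels in fixed dimension, $O(\sqrt T)$ regret holds on every sequence. We leave open the exact rate at $\alpha=1$, and whether the same rates can be reached by playing a single member of $\mathcal F_R$ at each round.

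## Supplementary Material

### Proof of Theorem 1

Let $v$ be at level $j$, and let $\boldsymbol r_{v,t}$ be row $t$ of $\boldsymbol M_v$, written as a column. By the definition of $\boldsymbol a_{v,t}$,
$$(\boldsymbol A_v\boldsymbol r_{v,t})_s=0\qquad\text{for }s<t. \tag{2}$$
Hence $\boldsymbol D_v=\boldsymbol M_v\boldsymbol A_v\boldsymbol M_v^\top$ is diagonal. Its entries $D_{v,t}=\boldsymbol r_{v,t}^\top\boldsymbol A_v\boldsymbol r_{v,t}$ satisfy
$$\lambda_j\le D_{v,t}\le\lambda_j+1. \tag{3}$$
The lower bound holds because $\|\boldsymbol r_{v,t}\|_2\ge1$. The upper bound holds because
$$D_{v,t}=(\boldsymbol A_v)_{tt}-\boldsymbol a_{v,t}^\top\boldsymbol A_v^{(t-1)}\boldsymbol a_{v,t}.$$

Now let $j\ge1$ and let $u$ be the parent of $v$. The entries of $\boldsymbol K_v-\boldsymbol K_u$ are at most $\delta_{j-1}$ in absolute value, so its operator norm is at most $T\delta_{j-1}$. Admissibility gives
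$$\lambda_{j-1}-\lambda_j\ge2T\delta_{j-1}. \tag{4}$$
Therefore $\boldsymbol A_v\preceq\boldsymbol A_u$.

**(a)** The matrix $\boldsymbol G_v$ is positive semidefinite by definition. For any $\boldsymbol z$, the triangle inequality, $\boldsymbol A_v\preceq\boldsymbol A_u$ and (3) give
$$\sqrt{\boldsymbol z^\top\boldsymbol G_v\boldsymbol z}\le\sqrt{\boldsymbol z^\top\boldsymbol D_u\boldsymbol z}+\sqrt{\boldsymbol z^\top\boldsymbol D_v\boldsymbol z}\le2\sqrt{\lambda_{j-1}+1}\,\|\boldsymbol z\|_2.$$
Since $T\delta_{j-1}\ge1$, we have $4(\lambda_{j-1}+1)\le b_j$.

**(b)** Fix $t$, and write $\boldsymbol r=\boldsymbol r_{u,t}$ and $\boldsymbol a=\boldsymbol a_{u,t}$. The vector $\boldsymbol r-\boldsymbol r_{v,t}$ is supported on $[t-1]$. By (2) it is $\boldsymbol A_v$-orthogonal to $\boldsymbol r_{v,t}$, so
$$(\boldsymbol G_v)_{tt}=\boldsymbol r^\top\boldsymbol A_v\boldsymbol r-D_{v,t}.$$
We have $\|\boldsymbol r\|_2^2=1+\|\boldsymbol a\|_2^2$ and $\|\boldsymbol r\|_1^2\le2+2T\|\boldsymbol a\|_2^2$. Thus
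$$\begin{aligned}
\boldsymbol r^\top\boldsymbol A_v\boldsymbol r
&=D_{u,t}-(\lambda_{j-1}-\lambda_j)\|\boldsymbol r\|_2^2+\boldsymbol r^\top(\boldsymbol K_v-\boldsymbol K_u)\boldsymbol r\\
&\le D_{u,t}-(\lambda_{j-1}-\lambda_j)(1+\|\boldsymbol a\|_2^2)+\delta_{j-1}(2+2T\|\boldsymbol a\|_2^2)\\
&\le D_{u,t}-\lambda_{j-1}+\lambda_j+2\delta_{j-1},
\end{aligned}$$
where the last step uses (4). It follows that
$$(\boldsymbol G_v)_{tt}\le(D_{u,t}-\lambda_{j-1})-(D_{v,t}-\lambda_j)+2\delta_{j-1}.$$
These inequalities telescope along a path. At the root $D_{v_0,t}=\lambda_0$, and at the leaf $D_{v_J,t}\ge\lambda_J$. Hence
$$\sum_{j=1}^J(\boldsymbol G_{v_j})_{tt}\le2\sum_{j=1}^J\delta_{j-1}\le4.$$
Summing over $t$ proves (b).

**(c)** Choose $v_J$ with $\|\kappa-\kappa_{v_J}\|_\infty\le\delta_J$, and take the path ending there. Then
$$\|\kappa-\kappa_{v_j}\|_\infty\le\delta_j+\dots+\delta_J\le2\delta_j.$$
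So the kernel matrix of $\kappa$ is $\preceq\boldsymbol A_{v_j}$ for every $j$. By (1), the vector $\boldsymbol f=(f(x_t))_{t\in[T]}$ satisfies $\boldsymbol f\boldsymbol f^\top\preceq\|f\|_\kappa^2\boldsymbol A_{v_j}$. Since $\boldsymbol M_{v_0}=\boldsymbol I$,
$$\boldsymbol g^\top\boldsymbol f=\sum_{j=1}^J\boldsymbol g^\top(\boldsymbol M_{v_{j-1}}-\boldsymbol M_{v_j})\boldsymbol f+\boldsymbol g^\top\boldsymbol M_{v_J}\boldsymbol f.$$
The $j$-th summand has absolute value at most $\|f\|_\kappa\sqrt{\boldsymbol g^\top\boldsymbol G_{v_j}\boldsymbol g}$. The last term has absolute value at most
$$\|f\|_\kappa\sqrt{\boldsymbol g^\top\boldsymbol D_{v_J}\boldsymbol g}\le\|f\|_\kappa\sqrt{T(1+4T\delta_J)}\le\|f\|_\kappa\big(\sqrt T+2T\sqrt{\delta_J}\big).\qquad\blacksquare$$

### Proof of Theorem 2

Let $\boldsymbol g=(g_1,\dots,g_T)$ be the subgradients produced by the algorithm.

**Lemma 1.** *For every $j\in[J]$ and $v\in\mathcal V_j$,*
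$$4b_j\sum_{t=1}^Tg_t\zeta_{j,t}\le4b_j\ln N_j+2\operatorname{tr}\boldsymbol G_v-\boldsymbol g^\top\boldsymbol G_v\boldsymbol g.$$

*Proof.* Fix the realized sequence. Draw $v'$ uniformly from $\mathcal V_j$, and then draw a centered Gaussian vector $Y$ with covariance $\boldsymbol G_{v'}/b_j$. The Gaussian integral formula, applied to the first $t$ coordinates, gives
$$W_{j,t}(\boldsymbol z)=\mathbb E\exp\Big(\sum_{s\le t}\big(z_sY_s-Y_s^2/2\big)\Big)\qquad(\boldsymbol z\in\mathbb R^t).$$
Write $w_t=\ln W_{j,t}(g_1,\dots,g_t)$ and $F(a)=\ln W_{j,t}(g_1,\dots,g_{t-1},a)$. The function $F$ is convex by Hölder's inequality. By concavity of the logarithm and $\cosh z\le e^{z^2/2}$,
$$\frac{F(1)+F(-1)}2\le\ln\frac{e^{F(1)}+e^{F(-1)}}2\le w_{t-1}.$$
Since $\zeta_{j,t}=(F(-1)-F(1))/2$, convexity gives
$$w_t=F(g_t)\le\frac{1+g_t}2F(1)+\frac{1-g_t}2F(-1)\le w_{t-1}-g_t\zeta_{j,t}.$$
Summing yields $\sum_tg_t\zeta_{j,t}\le-w_T$.

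To bound $w_T$ from below, keep only the term of $v$ in $W_{j,T}$. We have $\ln\det(\boldsymbol I+\boldsymbol G_v/b_j)\le\operatorname{tr}\boldsymbol G_v/b_j$. By Theorem 1(a), we also have $\boldsymbol G_v(b_j\boldsymbol I+\boldsymbol G_v)^{-1}\succeq\boldsymbol G_v/(2b_j)$. Therefore
$$-w_T\le\ln N_j+\frac{\operatorname{tr}\boldsymbol G_v}{2b_j}-\frac{\boldsymbol g^\top\boldsymbol G_v\boldsymbol g}{4b_j}.\qquad\blacksquare$$

Fix $f\in\mathcal F_R$. Take the path given by Theorem 1(c), and put $Q_j=\boldsymbol g^\top\boldsymbol G_{v_j}\boldsymbol g$. By convexity of the loss, the regret against $f$ is at most $\sum_tg_t(\hat y_t-f(x_t))$. By Lemma 1 and Theorem 1(c), this is at most $R$ times
$$\sum_{j=1}^J\Big(4\eta_jb_j\ln N_j+2\eta_j\operatorname{tr}\boldsymbol G_{v_j}+\sqrt{Q_j}-\eta_jQ_j\Big)+\sqrt T+2T\sqrt{\delta_J}.$$
The choice of $\eta_j$ gives
$$4\eta_jb_j\ln N_j\le\sqrt{b_j\ln N_j},\qquad
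\sqrt{Q_j}-\eta_jQ_j\le\frac1{4\eta_j}\le\sqrt{b_j\ln N_j}+\sqrt{2T/J}.$$
Also $\eta_j\le\frac14\sqrt{J/(2T)}$, so Theorem 1(b) gives $\sum_j2\eta_j\operatorname{tr}\boldsymbol G_{v_j}\le\sqrt{2JT}$. The total is at most
$$2\sqrt{2JT}+\sqrt T+2\sum_{j=1}^J\sqrt{20T\delta_{j-1}\ln N_j}+2T\sqrt{\delta_J}.$$
The theorem follows from $2\sqrt2+1\le4$ and $2\sqrt{20}\le9$. $\blacksquare$

### Proof of Theorem 3

**Lemma 2.** *Let $m\in[1,\infty]$, and suppose that $\ln N(\delta)\le h\log_2(2\min\{1/\delta,m\})$ for all $\delta\in(0,1]$. Then suitable scales give*
$$\mathrm{Reg}_T\le R\sqrt T\,\big(6\sqrt{\log^*\min\{m,T\}}+45\sqrt h\big).$$

*Proof.* Let $J\ge1$ be least with $\mathrm{tw}(J)^2\ge\min\{m,T\}$, so that $J\le\log^*\min\{m,T\}$. Put $\delta_j=\mathrm{tw}(j)^{-2}$ for $j<J$, and $\delta_J=1/(2T)$. Minimality of $J$ gives $\delta_{J-1}\ge1/T$, so the scales are admissible.

For every $j\in[J]$ we have $\min\{1/\delta_j,m\}\le2\,\mathrm{tw}(j)^2$. Hence
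$$\ln N_j\le h\,(2+2\,\mathrm{tw}(j-1))\le4h\,\mathrm{tw}(j-1),$$
and
$$\sum_{j=1}^J\sqrt{\delta_{j-1}\ln N_j}\le2\sqrt h\sum_{k\ge0}\mathrm{tw}(k)^{-1/2}\le5\sqrt h.$$
Apply Theorem 2, noting that $4\sqrt J+\sqrt2\le6\sqrt J$. $\blacksquare$

**(a)** A grid in $[0,1]^p$ gives $N(\delta)\le\lceil L/(2\delta)\rceil^p\le(L/\delta)^p$. Lemma 2 applies with $h=p\ln2L$ and $m=\infty$.

**(b)** The Gaussian kernel of bandwidth $\sigma$ has spectral density $(\sigma^2/2\pi)^{d/2}e^{-\sigma^2\|\omega\|^2/2}$. Comparing the densities at bandwidths $\sigma/\sqrt s$ and $\sigma'/\sqrt s$, and integrating over $s$, gives the standard inclusion
$$\kappa_\sigma\preceq(\sigma/\sigma')^d\,\kappa_{\sigma'}\qquad\text{for }\sigma'\le\sigma. \tag{5}$$
Let $\mathcal K'$ consist of the kernels with bandwidths $\sigma_{\min}e^{i/d}$, for integers $0\le i\le d\ln\rho$. By (1) and (5), $\mathcal F_R$ is contained in the class of radius $\sqrt eR$ of $\mathcal K'$.

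Since $2ze^{-z}\le1$ for $z\geq0$, the map $\ln\sigma\mapsto\kappa_\sigma$ is 1-Lipschitz. Split the range of $\ln\sigma$ into at most $1+(\ln\rho)/\delta$ intervals of length at most $\delta$. Keep one member of $\mathcal K'$ from each interval that contains any. Together with $|\mathcal K'|\le1+d\ln\rho$, this shows that $\mathcal K'$ satisfies
$$N(\delta)\le1+\min\{1/\delta,d\}\ln\rho.$$
Apply Lemma 2 to $\mathcal K'$ with $h=\ln(2+\ln\rho)$, $m=d$ and radius $\sqrt eR$.

**(c)** For $\alpha<1$, put $q=(1+1/\alpha)/2>1$ and $\delta_j=2^{-q^j/(q-1)}$ for $j\ge1$. Stop at the first $J$ with $\delta_J\le1/T$. These scales are admissible, and $J=O_\alpha(\ln\ln T)$. For $j\ge2$,
$$\delta_{j-1}\ln N_j\le\delta_{j-1}^{1-\alpha q}=\delta_{j-1}^{(1-\alpha)/2}.$$
So the sum in Theorem 2 is $O_\alpha(1)$.

For $\alpha>1$, put $\delta_j=2^{-j}$ and stop at the first $J$ with $\delta_J\le T^{-1/\alpha}$. These scales are admissible, and the sum in Theorem 2 is bounded by a geometric series. All three terms in the parentheses are $O_\alpha(T^{1/2-1/(2\alpha)})$. $\blacksquare$

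### Proof of Proposition 1

Let $B$ be the bound in question. It holds in particular for the linear loss $\ell(a,y)=-ya$ with $y\in\{-1,1\}$.

For finitely supported $\mu:\mathcal X\to\mathbb R$, define the seminorm
$$\|\mu\|=\sup_{f\in\mathcal F_R}\sum_x\mu(x)f(x).$$
Let $e_x$ be the indicator of $x$. Set $\Phi_T=\|\cdot\|$ and
$$\Phi_{t-1}(\mu)=\sup_x\tfrac12\big[\Phi_t(\mu+2e_x)+\Phi_t(\mu-2e_x)\big].$$
Each $\Phi_t$ is finite, convex and 1-Lipschitz for the seminorm.

Unrolling the recursion gives $\Phi_0(0)=2\sup\mathbb E\|\sum_t\varepsilon_te_{x_t}\|$. Here the $\varepsilon_t$ are independent uniform signs, and the supremum is over rules that choose $x_t$ from the earlier signs. The expectation equals the expected regret of OKS-RC for the linear loss with labels $\varepsilon_t$. Hence $\Phi_0(0)\le2B$.

Let $g_s$ now denote the subgradients of the new learner, and put $\mu_t=-\sum_{s\le t}g_se_{x_s}$. By the Hahn–Banach theorem, $\Phi_t$ has a subgradient at $\mu_{t-1}$. This is a function $f_t$ on $\mathcal X$, and the learner plays it. The Lipschitz property gives $\sum_x\mu(x)f_t(x)\le\|\mu\|$ for all $\mu$. By separation, $f_t$ lies in the pointwise closed convex hull of $\mathcal F_R$.

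The function
$$\psi(a)=\Phi_t(\mu_{t-1}+ae_{x_t})-\Phi_t(\mu_{t-1})-af_t(x_t)$$
is convex and nonnegative, and $\psi(0)=0$. Since $|g_t|\le1$,
$$\psi(-g_t)\le\tfrac12[\psi(2)+\psi(-2)]\le\Phi_{t-1}(\mu_{t-1})-\Phi_t(\mu_{t-1}).$$
Equivalently, $g_tf_t(x_t)\le\Phi_{t-1}(\mu_{t-1})-\Phi_t(\mu_t)$. Summing gives
$$\mathrm{Reg}_T\le\sum_tg_tf_t(x_t)+\|\mu_T\|\le2B.$$

In the setting of Theorem 3(b), (5) places $\mathcal F_R$ inside a ball of $\mathcal H_{\kappa_{\sigma_{\min}}}$. That ball is convex, and it is pointwise closed by (1). $\blacksquare$

### Proof of Theorem 4

In every construction the labels are independent uniform signs, and $x_t$ depends only on earlier labels. Any learner then has expected loss at least $\gamma$ per round. Let $f\in\mathcal F_R$ be chosen from the labels so that $|f(x_t)|\le\gamma$ for all $t$. Its loss at round $t$ is $\gamma-y_tf(x_t)$, so
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_ty_tf(x_t). \tag{6}$$
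Averaging then gives a fixed hard sequence for each learner.

If a construction uses fewer than $T$ rounds, we repeat its last input with fresh labels. This adds zero to the right side of (6). We also use that a sum $Z$ of $m$ independent uniform signs satisfies $\mathbb E|Z|\ge\sqrt{m/2}$ (Szarek 1976).

**A family of kernels indexed by signs.** Take integers $2\le q_0\le q_1\le\cdots$, and put $n_0=1$ and $n_{k+1}=n_kq_k$. The *cells of depth $k$* are the $n_k$ intervals $[(i-1)/n_k,\,i/n_k)$. Each splits into $q_k$ children of depth $k+1$. There are at most $2n_k$ cells of depth at most $k$.

An input is a pair $(C,\chi)$. Here $C$ is a cell, and $\chi:[0,1)\to\{0,\pm1\}$ is nonzero exactly on $C$ and constant on the cells of some depth. For an assignment $\theta=(\theta_C)$ of signs to all cells, define
$$P_\theta(C)=\prod_{C'\supsetneq C}\theta_{C'},\qquad
\phi_\theta(C,\chi)=P_\theta(C)\,|C|^{-1/2}\chi\in L^2[0,1),$$
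and let $\kappa^\theta(x,x')=\langle\phi_\theta(x),\phi_\theta(x')\rangle$. Then $\kappa^\theta(x,x)=1$.

If the cells of $x$ and $x'$ are disjoint, then $\kappa^\theta(x,x')=0$. Otherwise the two cells are the ends of a chain $C_k\supseteq\dots\supseteq C_{k'}$, where $C_i$ has depth $i$ and $k\le k'$. The signs of the cells strictly containing $C_k$ cancel, and the inner product has absolute value at most $\sqrt{|C_{k'}|/|C_k|}$. Thus
$$\kappa^\theta(x,x')=c(x,x')\prod_{i=k}^{k'-1}\frac{\theta_{C_i}}{\sqrt{q_i}}, \tag{7}$$
where $|c(x,x')|\le1$ and $c$ does not depend on $\theta$.

When the $q_i$ are large, these kernels are all close to each other. Nevertheless, each depth contributes to the regret.

**Lemma 3.** *Let $0\le k_0\le k_1$ and $S=k_1-k_0+1$. If $T\ge Sn_{k_1}$ and $R\le\gamma\sqrt{n_{k_0}}$, then the space $\{\kappa^\theta\}$ forces regret $\frac12R\sqrt{ST}$.*

*Proof.* Visit the depths in the order $k=k_1,k_1-1,\dots,k_0$. For each cell $C$ of depth $k$, do the following.

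1. If $k=k_1$, set $\chi_C=\mathbf 1_C$. Otherwise set $\chi_C=\sum_{C'}s_{C'}\chi_{C'}$, where the sum is over the children of $C$.
2. Present $(C,\chi_C)$ for $m_k=\lfloor T/(Sn_k)\rfloor\ge T/(2Sn_k)$ rounds.
3. Let $Z_C$ be the sum of the labels of these rounds, and let $s_C$ be its sign, with $s_C=1$ if $Z_C=0$.

This takes at most $T$ rounds. Put $\theta_C=s_C$ on the visited cells and $\theta_C=1$ on all others. Let $w=\sum_Cs_C\chi_C$, where the sum is over the cells of depth $k_0$. Then $\|w\|_{L^2}=1$.

We claim that every visited cell satisfies
$$w\,\mathbf 1_C=s_CP_\theta(C)\chi_C.$$
At depth $k_0$ this holds because $P_\theta(C)=1$. Suppose it holds for $C$, and let $C'$ be a visited child of $C$. Since $P_\theta(C')=s_CP_\theta(C)$,
$$w\,\mathbf 1_{C'}=s_CP_\theta(C)\,s_{C'}\chi_{C'}=s_{C'}P_\theta(C')\chi_{C'}.$$
This proves the claim.

The function $f=R\langle w,\phi_\theta(\cdot)\rangle$ has norm at most $R$ in $\mathcal H_{\kappa^\theta}$. By the claim, $f(C,\chi_C)=Rs_C/\sqrt{n_k}$ at depth $k$, and this has absolute value at most $\gamma$. Now (6) gives
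$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{k=k_0}^{k_1}n_k\cdot\frac R{\sqrt{n_k}}\sqrt{\frac{m_k}2}\ge SR\sqrt{\frac T{4S}}=\frac12R\sqrt{ST}.\qquad\blacksquare$$

**(a)** Take $q_k=2^{2^{4n_k^2+4}}$. Number the cells $i=1,2,\dots$ in order of nondecreasing depth, and give cell $i$ the frequency $\omega_i=\pi2^{i^2}$. For $\sigma\in[0,1]$, let the signs $\theta_i$ be independent with means $\cos(\omega_i\sigma)$, and define
$$\kappa_\sigma=\mathbb E_\sigma\,\kappa^\theta .$$
This is a positive semidefinite kernel with unit diagonal.

*Smoothness.* The nonzero entries of $\kappa_\sigma$ are given by (7) with each sign replaced by its cosine. So all entries are entire functions of $\sigma$. A cell of depth $k$ has number $i\le2n_k$. For complex $z$ with $|\operatorname{Im}z|\le1$, it therefore satisfies
$$|\cos(\omega_iz)|\le\exp\big(\pi2^{4n_k^2}\big)\le\sqrt{q_k}.$$
Every entry is thus bounded by $1$ on this strip. Cauchy's estimate gives $|\partial_\sigma^r\kappa_\sigma(x,x')|\le r!$.

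*Every assignment is represented.* Fix an assignment $\theta^\circ_i=(-1)^{\beta_i}$ with $\beta_i\in\{0,1\}$, and put $\sigma=\sum_i\beta_i2^{-i^2}\in[0,1]$. Then $2^{i^2}\sigma$ equals an even integer plus $\beta_i+\epsilon_i$, where $0\le\epsilon_i\le4^{-i}$. Hence
$$\mathbb P_\sigma(\theta\ne\theta^\circ)\le\sum_i\frac{1-\cos(\pi\epsilon_i)}2\le\frac{\pi^2}4\sum_{i\ge1}16^{-i}<\frac12.$$
It follows that $\kappa^{\theta^\circ}\preceq2\kappa_\sigma$. By (1), the class of radius $R$ of $\{\kappa_\sigma\}$ contains the class of radius $R/\sqrt2$ of $\{\kappa^\theta\}$.

*Counting the depths.* We have $n_{k+1}\le2^{2^{4n_k^2+5}}$, and $4n^2+5\le2^{2^{2^n}}$ for integers $n\ge1$. By induction, $n_k\le\mathrm{tw}(5k)$. Let $k_1\ge0$ be largest with $(k_1+1)n_{k_1}\le T$. Then
$$T<(k_1+2)\,n_{k_1+1}\le n_{k_1+1}^2\le2^{n_{k_1+1}}\le\mathrm{tw}(5k_1+6),$$
so $\log^*T\le6(k_1+1)$.

Let $k_0$ be least with $R\le\gamma\sqrt{n_{k_0}}$. If $R\le\gamma$, then $k_0=0$ and $S=k_1+1$. If $R>\gamma$, then $S\ge(k_1+1)/2$ for all large $T$. In both cases $S\ge(\log^*T)/12$. Lemma 3 with radius $R/\sqrt2$ gives regret at least
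$$R\sqrt{T\log^*T/96}\ \ge\ \tfrac1{10}R\sqrt{T\log^*T}.$$

**(b)** The space in (a) is $(1,1)$-Lipschitz. After adding unused parameters it is $(p,L)$-Lipschitz. It remains to construct a space for the term $p\ln2L$.

Put $l=\lfloor L\rfloor$ and $n=\min\{T,\lfloor p\log_2(l+1)\rfloor\}\ge1$. Since $l+1\ge\sqrt{2L}$, we have $n\ge\min\{T,\frac14p\ln2L\}$. Assign distinct points $\sigma_s\in\{0,1/l,\dots,1\}^p$ to the vectors $s\in\{\pm1\}^n$. On $\mathcal X=[n]$, define
$$\kappa_\sigma(i,i')=\sum_s\tau_s(\sigma)\,s_is_{i'},\qquad
\tau_s(\sigma)=\max\big\{0,\tfrac12-l\|\sigma-\sigma_s\|_\infty\big\}.$$
Each $\tau_s$ is $l$-Lipschitz, and at most one of them is nonzero at any point. If $\tau_s(\sigma)>0$ and $\tau_{s'}(\sigma')>0$ with $s\ne s'$, the triangle inequality gives
$$\tau_s(\sigma)+\tau_{s'}(\sigma')\le l\|\sigma-\sigma'\|_\infty.$$
The space is therefore $(p,L)$-Lipschitz. Its class $\mathcal F_R$ contains $Rs/\sqrt2$ for every $s$.

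Present each point $\lfloor T/n\rfloor$ times, and let $s_i$ be the sign of the label sum at point $i$. By (6), the expected regret is at least $R\sqrt{nT/8}$. Taking the harder of this space and the space in (a) proves (b).

**(c)** For $\alpha<1$, use the space $\{\kappa^\theta\}$ with $q_k=(4n_k)^\beta$, where $\beta=\lceil2/\alpha\rceil\ge3$. Put $\epsilon_k=2/\sqrt{q_k}$. By (7), two assignments that agree at all depths less than $k$ give kernels within distance $\epsilon_k$. Hence $N(\delta)=1$ for $\delta\ge\epsilon_0$. For $\epsilon_{k+1}\le\delta<\epsilon_k$,
$$\ln N(\delta)\le2n_k\le(q_k/4)^{\alpha/2}=\epsilon_k^{-\alpha}\le\delta^{-\alpha}.$$
Here $4n_k=4^{(\beta+1)^k}$. The largest $k_1$ with $(k_1+1)n_{k_1}\le T$ satisfies $T<n_{k_1+1}^2$, and therefore
$$\ln\ln T\le2(k_1+1)\ln(\beta+1).$$
Lemma 3 with $k_0=0$ gives regret $\Omega_\alpha(R\sqrt{T\ln\ln T})$.

For $\alpha>1$, put $\epsilon=T^{-1/\alpha}$ and $\mathcal X=[T]$. Take the kernels $\kappa^s(i,i')=\frac\epsilon2s_is_{i'}$ for $s\in\{\pm1\}^T$. This space has diameter at most $\epsilon$, and for $\delta<\epsilon$ it satisfies $\ln N(\delta)\le T\le\delta^{-\alpha}$. Present $x_t=t$ and choose $f(t)=R\sqrt{\epsilon/2}\,y_t$. By (6), the expected regret is at least $R\,T^{1-1/(2\alpha)}/\sqrt2$. $\blacksquare$
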